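# OPTIMAL DEGREE BOUNDS FOR CONVEX REFORMULATIONS OF MINIMIZATION PROBLEMS WITH MIXED VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian test of Jeyakumar, Srisatkunarajah and Huy for global optimality inspects the objective at infeasible points, where it may be changed freely. We ask what a polynomial change of given degree can achieve. For bivalent problems with $n\ge6$ variables, a unique minimizer and an objective of degree at most $k$, where $2\le k\le n$, the degree needed to pass the test is $\Theta(k+\sqrt n\log K)$ in the worst case. Here $K\ge n^4$ bounds the ratio of the range of the objective to the margin of optimality. With mixed variables, every smooth change may fail the test. However, suppose that a polynomial objective of degree at most $k$, where $k\ge2$, becomes convex on the box after a diagonal quadratic shift in the bivalent variables. Then for each $d\ge k$ it has a convex reformulation of degree at most $d$ whose continuous relaxation has error $O(Rk^2/d^2)$, with an explicit scale $R$ and an absolute constant. The order $d^{-2}$ is best possible. For bivalent quadratic problems, $R$ can be replaced by the range of the objective, in every dimension. The reformulations use the optimal solution, so they are certificates rather than algorithms.

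**Keywords.** Global optimality conditions, mixed variables, convex reformulation, polynomial degree, bivalent optimization, sums of squares.

**Mathematics Subject Classification.** 90C26, 90C09, 90C11, 41A10.

## 1. INTRODUCTION

We study the problem

$$(MP)\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x_i\in[u_i,v_i],\ i\in I,\qquad x_i\in\{u_i,v_i\},\ i\in J,$$

where $u_i<v_i$ and the sets $I,J$ partition $\{1,\dots,n\}$. Its feasible set is denoted by $D$ and the box $\prod_i[u_i,v_i]$ by $\tilde D$. The bivalent case $I=\emptyset$ includes maximum cut and maximum satisfiability problems.

Extending a condition of Beck and Teboulle [3], Jeyakumar, Srisatkunarajah and Huy [13, Theorem 3.1] proved that $\bar x\in D$ is a global minimizer of a $C^2$ function $f$ over $D$ whenever

$$[SC]\qquad \tilde\chi_i(\nabla f(\bar x))_i\le0\ \ (i\in I),\qquad \nabla^2f(x)+\operatorname{diag}\Big(\frac{-2\tilde\chi_i(\nabla f(\bar x))_i}{v_i-u_i}\Big)\succeq0\ \ \ \forall x\in\tilde D.$$

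Here $\tilde\chi_i$ is $-1$ if $\bar x_i=u_i$, is $1$ if $\bar x_i=v_i$, and is $(\nabla f(\bar x))_i$ otherwise. The problem depends only on the values of $f$ on $D$, but [SC] depends on its values on all of $\tilde D$. One may therefore apply [SC] to any *reformulation* of $f$, that is, to any $C^2$ function that agrees with $f$ on $D$. *What degree must a polynomial reformulation have in order to pass the test, and how close can it come with a smaller degree?*

Convex reformulations of degree two go back to Hammer and Rubin [12]. For a bivalent quadratic problem the best of them gives the standard semidefinite bound [4], and higher degree objectives have been treated by quadratic reformulation in additional variables [9]. Smooth convex interpolation of finite data is studied in [7]. Convex polynomial underestimators, which need not agree with $f$ on $D$, are studied in [15]. Sharp degree bounds are known for a different certificate, the sum-of-squares hierarchy. For bivalent problems of degree $k$ it is exact at order $\lceil(n+k-1)/2\rceil$ [10,18], and order about $n/2$ is needed even for quadratics [16]. Its error at orders proportional to $n$ is estimated in [22]. For cubics, even a small constant relative error requires order linear in $n$ [11,20]. We know of no earlier degree bounds for convex reformulations beyond degree two.

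We give two answers. For bivalent problems with a unique minimizer, we determine the worst-case degree needed for [SC] up to an absolute constant, in the parameter range stated in the abstract (Corollary 3.1). In particular, degree $O(\sqrt n\log n)$ suffices for quadratics with a unique minimizer on $\{0,1\}^n$ and polynomially bounded integer coefficients.

For polynomial problems with mixed variables that satisfy the two kinds of Hessian bounds used in [13], we construct convex reformulations of degree $d$ whose relaxation error is $O(d^{-2})$ (Theorem 3.2). This order cannot be improved (Theorem 2.2). As a consequence, a degree independent of $n$ gives any prescribed relative accuracy for all bivalent quadratic problems. For that subclass we locate the worst-case relative error only between the orders $d^{-4}$ and $d^{-2}$.

These are existence results. The constructions use a minimizer or the optimal value, and recognizing convexity over a box is NP-hard already for cubics [1].

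The paper is arranged as follows. Section 2 relates [SC] to convex reformulations and proves the lower bounds. Section 3 constructs the reformulations and compares them with sums of squares.

## 2. NECESSARY DEGREES OF REFORMULATIONS

In this section we show that a reformulation which passes the test, or nearly does, can be forced to have large degree. We first fix notation. Put

$$f_*=\min_Df,\qquad \operatorname{osc}(f)=\max_Df-f_*,\qquad w_i(x)=(x_i-u_i)(v_i-x_i).$$

A reformulation $p$ is *convex* if it is convex on $\tilde D$. Its *gap* is then $f_*-\min_{\tilde D}p\ge0$, and it is *exact* if the gap is zero. We write $\operatorname{gap}_d(f)$ for the infimum of the gaps of the convex polynomial reformulations of total degree at most $d$.

If $I=\emptyset$ and $f$ has a unique global minimizer $\bar x$, put

$$\kappa(f)=\frac{\operatorname{osc}(f)}{\min_{D\setminus\{\bar x\}}f-f_*}.$$

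Let $\operatorname{cd}(f)$, the *certificate degree*, be the least $d\ge2$ such that some polynomial reformulation of degree at most $d$ satisfies [SC] at $\bar x$. All these notions are invariant under affine changes of the individual coordinates.

We use the inequalities of Markov and Chebyshev [6, Section 5.1]. Let $P$ be a univariate polynomial of degree at most $d$ with $|P|\le M$ on $[\alpha,\beta]$. Then

$$|P'|\le\frac{2d^2M}{\beta-\alpha}\quad\text{on }[\alpha,\beta],\tag{1}$$

and, if $\alpha>0$,

$$|P(0)|\le M\cosh\Big(d\operatorname{arcosh}\frac{\beta+\alpha}{\beta-\alpha}\Big)\le M\exp\Big(2d\sqrt{\frac{\alpha}{\beta-\alpha}}\Big).\tag{2}$$

The last step uses $\cosh s\ge1+s^2/2$. Obtaining degree bounds on the cube from such inequalities is a familiar idea in complexity theory [17].

**Lemma 2.1.** *Let $p$ be a reformulation that satisfies [SC] at $\bar x$, and put $\sigma_i=-\tilde\chi_i(\nabla p(\bar x))_i/(v_i-u_i)$. Then $\hat p=p-\sum_i\sigma_iw_i$ is convex on $\tilde D$, and its minimum there is $f(\bar x)$. If $I=\emptyset$, then $\hat p$ is an exact convex reformulation. Conversely, an exact convex reformulation satisfies [SC] at every global minimizer of $(MP)$.*

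*Proof.* The Hessian of $\hat p$ is the matrix in [SC]. If $\bar x_i\in(u_i,v_i)$, then [SC] gives $(\nabla p(\bar x))_i=\sigma_i=0$. Otherwise $w_i(\bar x)=0$ and $\sigma_i(\nabla w_i(\bar x))_i=(\nabla p(\bar x))_i$. Hence $\nabla\hat p(\bar x)=0$ and $\hat p(\bar x)=f(\bar x)$. If $I=\emptyset$, every $w_i$ vanishes on $D$.

Conversely, an exact convex reformulation $p$ is minimized over $\tilde D$ at each global minimizer $\bar x$. So $\tilde\chi_i(\nabla p(\bar x))_i\le0$ for all $i$, and the matrix in [SC] is a sum of two positive semidefinite matrices. $\square$

**Example 2.1.** Let $f=x_1+x_2+3x_1x_2$ on $\{0,1\}^2$, so that $\bar x=0$. Up to the choice of $\lambda$, the only quadratic reformulation is $f+\sum_i\lambda_i(x_i^2-x_i)$. Convexity requires $\lambda_i\ge0$ and $4\lambda_1\lambda_2\ge9$, while exactness requires $\lambda_i\le1$. So no quadratic reformulation passes the test. The cubic $\frac34(x_1+x_2)^2+\frac14(x_1+x_2)^3$ does, and thus $\operatorname{cd}(f)=3$.

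**Theorem 2.1.** *Let $n\ge6$ and $K\ge n^4$. There is a quadratic function $f$ on $\{0,1\}^n$ with a unique global minimizer and $\kappa(f)\le K$ such that*

$$\operatorname{cd}(f)\ge\tfrac1{16}\sqrt{n-5}\,\log K.$$

*Proof.* Let $m=\lfloor n/2\rfloor-1\ge2$. Name the first $2m+2$ variables $(y,y',z,z')$, with $y,y'\in\{0,1\}^m$. If $n$ is odd, the remaining variable is zero in all points listed below. Put $Y=\sum_jy_j$, $Y'=\sum_jy_j'$ and $V=\sum_jy_jy_j'$, and define

$$g=2+YY'-3V+2z(Y'-1)+2z'(Y-1)+2zz'.\tag{3}$$

On $D$, the integer $V$ is at most $\min\{Y,Y'\}$. We consider three cases.

**Case 1.** $z=z'=0$. Then $g=2+YY'-3V\ge(V-1)(V-2)\ge0$.

**Case 2.** $z=1$, $z'=0$. Then $g=YY'-3V+2Y'\ge V(V-1)\ge0$. The case $z=0$, $z'=1$ is symmetric.

**Case 3.** $z=z'=1$. Then $g=YY'-3V+2Y+2Y'\ge V(V+1)\ge0$.

The same formulas give $g\le m^2+4m$ on $D$.

Let $Z$ be the zero set of $g$ in $D$, let $\mathbf 1$ be the all-ones vector of $\mathbb R^m$, and put $e=(\mathbf1,\mathbf1,1,1)$. The set $Z$ contains $\bar x=(0,0,1,1)$ and the $m$ points $(e_j,e_j,0,0)$. These $m+1$ points have average $e/(m+1)$. It also contains $(\mathbf1,0,1,0)$ and $(0,\mathbf1,0,1)$, which have average $e/2$. So $\tau e\in\operatorname{conv}Z$ for $1/(m+1)\le\tau\le1/2$. By (2), every polynomial $p$ of degree at most $d$ satisfies

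$$|p(0)|\le\exp\big(d\sqrt{8/(m-1)}\big)\max_{\operatorname{conv}Z}|p|.\tag{4}$$

Let $\varepsilon=n^2/K$ and $f=g+\varepsilon\|x-\bar x\|_1$. The added term is affine on $\tilde D$. We have $f(\bar x)=0$, and $\varepsilon\le f\le m^2+4m+n\le n^2$ at the other points of $D$. Thus $\bar x$ is the unique minimizer and $\kappa(f)\le K$.

Suppose that a reformulation of degree at most $d$, where $d\ge2$, satisfies [SC]. Lemma 2.1 gives an exact convex reformulation $p$ of degree at most $d$. Exactness and convexity imply $0\le p\le\varepsilon n$ on $\operatorname{conv}Z$, whereas $p(0)\ge g(0)=2$. By (4),

$$d\ge\sqrt{(m-1)/8}\,\log(2K/n^3).$$

The result follows from $m-1\ge(n-5)/2$ and $n^3\le K^{3/4}$. $\square$

**Corollary 2.1** (Bivalent Quadratic Minimization). *For each $d\ge2$ there is a nonconstant bivalent quadratic function $g$ with $\operatorname{gap}_d(g)\ge\operatorname{osc}(g)/(108d^4)$.*

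*Proof.* Take (3) with $m=d^2+1$, so that $\operatorname{osc}(g)\le12d^4$. A convex reformulation with gap $\gamma$ lies between $-\gamma$ and $0$ on $\operatorname{conv}Z$. If its degree is at most $d$, then (4) gives $\gamma\ge2\exp(-\sqrt8)>1/9$. $\square$

One continuous variable produces a stronger obstruction, even in a fixed problem.

**Theorem 2.2.** *For $t\in[0,1]$ and $y_1,y_2\in\{0,1\}$, let*

$$f(t,y_1,y_2)=t^2+2t-2t(y_1+y_2)+y_1y_2.$$

*Then $\operatorname{gap}_d(f)\ge d^{-2}$ for every $d\ge2$.*

*Proof.* The function equals $t^2+2t$, $t^2$ or $(1-t)^2$ according as $y_1+y_2$ is $0$, $1$ or $2$. So $f_*=0$, and it is attained at $0$, $(0,1,0)$, $(0,0,1)$ and $(1,1,1)$.

Let $p$ be a convex polynomial reformulation of degree at most $d$ with gap $\gamma$. Then $-\gamma\le p\le0$ on the segments joining $0$ to the other three minimizers. Since $p(t,0,0)=t^2+2t$, we have $\partial_tp(0)=2$. The derivative at $0$ in the direction $(1,1,1)$ is nonpositive, so $\partial_{y_j}p(0)\le-1$ for some $j$. Applying (1) to $p+\gamma/2$ on the corresponding coordinate segment gives $1\le d^2\gamma$. $\square$

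**Example 2.2.** Add $(y_1+y_2)/4$ to the function of Theorem 2.2. The origin is now the unique global minimizer, and the objective is strongly convex in $t$. Suppose that some $C^2$ reformulation satisfies [SC] at $0$. The coefficient $\sigma_i$ belonging to $t$ is $2$, so Lemma 2.1 gives

$$0\le\hat p(t,1,0)=t^2+\tfrac14-2t(1-t)\qquad\forall t\in[0,1].$$

This fails at $t=1/3$. Hence no reformulation passes the test. For this reason we measure the gap when the variables are mixed.

## 3. CONVEX REFORMULATIONS AND SUFFICIENT DEGREES

In this section we construct reformulations that match Theorems 2.1 and 2.2. We start with the bivalent case, normalized so that $D=\{-1,1\}^n$. Put

$$s(x)=\sum_iw_i(x)=\sum_i(1-x_i^2),\qquad B_v=\{x\in\tilde D\mid v_ix_i\ge0\ \ \forall i\}\quad(v\in D).$$

The first lemma makes a polynomial very flat at every vertex, at an additive cost in degree. Its truncated series is the device used by Sherstov [21] to make polynomials robust to noise.

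**Lemma 3.1.** *Let $G$ be multilinear of degree at most $k$, with $|G|\le K$ on $D$, and let $r\ge1$ be an integer. There is a polynomial $H$ of degree at most $k+2r-2$ such that*

$$|H(x)-G(v)|\le4K\,(4s(x))^r\qquad\forall v\in D,\ \forall x\in B_v.$$

*Proof.* Put $\zeta_i=x_i(1-\tau w_i(x))^{-1/2}$, and expand in powers of $\tau$:

$$G(\zeta_1,\dots,\zeta_n)=\sum_{j\ge0}H_j(x)\tau^j.$$

Each $H_j$ is a polynomial of degree at most $k+2j$. Let $H=\sum_{j<r}H_j$, fix $x\in B_v$ and write $s=s(x)$. If $s=0$, then $x=v$ and $H(x)=G(v)$.

Suppose that $s>0$, and let $\tau$ be complex with $|\tau|\le1/(2s)$. The binomial series gives $|\zeta_i-x_i|\le(1-|\tau|w_i)^{-1/2}-1$. By multilinear interpolation,

$$|G(\zeta)|\le K\prod_i\frac{|1+\zeta_i|+|1-\zeta_i|}2\le K\prod_i(1+|\zeta_i-x_i|)\le K(1-|\tau|s)^{-1/2}\le\sqrt2K.$$

Cauchy's estimate now yields $|H_j(x)|\le\sqrt2K(2s)^j$.

If $s\le1/4$, we may take $\tau=1$, which gives $\zeta=v$. Then

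$$|H(x)-G(v)|\le\sum_{j\ge r}|H_j(x)|\le2\sqrt2K(2s)^r.$$

If $s>1/4$, then $|H(x)|\le\sqrt2K\sum_{j<r}2^{-j}(4s)^j\le2\sqrt2K(4s)^r$ and $|G(v)|\le K(4s)^r$. Both cases give the claim. $\square$

We now multiply $H$ by a high power of a polynomial that decays away from the vertices. Convexification by a high power appears, in another setting, in [14].

**Theorem 3.1.** *Let $I=\emptyset$, $n\ge2$ and $1\le k\le n$. Suppose that $f$ agrees on $D$ with a polynomial of degree at most $k$, has a unique global minimizer $\bar x$, and satisfies $\kappa(f)\le K$. Then*

$$\operatorname{cd}(f)\le k+10\sqrt n\,\big\lceil22+\log_2(n^6K)\big\rceil.$$

*Proof.* Normalize $f$ so that $f(\bar x)=0$ and $1\le f\le K$ elsewhere on $D$. Let $\rho(x)=\|x-\bar x\|^2/(8n)$. On $D$, this function equals $(n-\bar x^Tx)/(4n)$ and lies in $[0,1/2]$. So the multilinear polynomial $G$ that equals $f-\rho$ on $D$ has degree at most $k$. Moreover, $G(\bar x)=0$ and $0\le G\le K$ on $D$.

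Put $r=\lceil22+\log_2(n^6K)\rceil$ and $N=\lceil4\sqrt n\rceil\ge6$. Define the Fejér polynomial

$$\psi(s)=\prod_{j=1}^{N-1}\Big(1-\frac s{s_j}\Big),\qquad s_j=n\sin^2\frac{j\pi}N,$$

which satisfies $\psi(n\sin^2\theta)=\big(\sin N\theta/(N\sin\theta)\big)^2$. Its least root is $s_1\le n/4$, and

$$0\le s\psi(s)\le\frac n{N^2}\le\frac1{16}\ \text{ on }[0,n],\qquad 0\le\psi(s)\le\frac1{N^2\sin^2(\pi/N)}\le\frac14\ \text{ on }[s_1,n].\tag{5}$$

Let $\Psi=\psi^r$. On $[0,s_1]$, this is a product of nonnegative decreasing affine functions, so $\Psi'\le0$ and $\Psi''\ge0$ there.

With $H$ from Lemma 3.1, define

$$p(x)=\rho(x)+H(x)\Psi(s(x)).$$

This is a reformulation of $f$. Its degree is at most $L=k+2rN$, and $L\le k+10r\sqrt n\le11rn$.

To prove convexity, fix $v\in D$ and write

$$p=\rho+G(v)\,\Psi\circ s+E_v,\qquad E_v=(H-G(v))\,\Psi\circ s.$$

By Lemma 3.1 and (5), $|E_v|\le4K4^{-r}$ on the unit cube $B_v$. Two applications of (1) bound every second partial derivative of $E_v$ on $B_v$ by $16KL^44^{-r}$. Hence, in the operator norm,

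$$\|\nabla^2E_v\|\le16nKL^44^{-r}\quad\text{on }B_v.$$

Next,

$$\nabla^2(\Psi\circ s)(x)=4\Psi''(s)\,xx^T-2\Psi'(s)\,\mathrm{Id}.$$

This matrix is positive semidefinite when $s(x)\le s_1$. The interval $[s_1,n]$ has length at least one, so (1) and (5) give $|\Psi'|\le2L^24^{-r}$ and $|\Psi''|\le4L^44^{-r}$ on it. Thus the matrix has norm at most $20nL^44^{-r}$ when $s(x)\ge s_1$. The cubes $B_v$ cover $\tilde D$, and $0\le G(v)\le K$. It follows that

$$\nabla^2p\succeq\Big(\frac1{4n}-36nKL^44^{-r}\Big)\mathrm{Id}\quad\text{on }\tilde D.$$

The coefficient is nonnegative, because

$$144n^2KL^4\le144\cdot11^4\,n^6K\,r^4\le(2^{22}n^6K)\,r^4\le2^r\cdot2^r.$$

Finally, $p=\rho+E_{\bar x}$, and Lemma 3.1 gives $E_{\bar x}(x)=O(\|x-\bar x\|^2)$ on $B_{\bar x}$. Therefore $\nabla p(\bar x)=0$, and $p$ satisfies [SC] at $\bar x$. $\square$

**Corollary 3.1** (The Certificate Degree). *Let $n\ge6$, $2\le k\le n$ and $K\ge n^4$. Among bivalent problems with an objective of degree at most $k$, a unique global minimizer and $\kappa(f)\le K$, the largest value of $\operatorname{cd}(f)$ is $\Theta(k+\sqrt n\log K)$. The implied constants are absolute.*

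*Proof.* Theorem 3.1 gives the upper bound, and Theorem 2.1 gives a lower bound of order $\sqrt n\log K$. On $\{0,1\}^n$, the function $\sum_ix_i+x_1\cdots x_k$ has a unique minimizer and $\kappa\le n+1$. Each of its polynomial reformulations has degree at least $k$, since replacing $x_i^2$ by $x_i$ cannot raise the degree. $\square$

**Remark 3.1.** Uniqueness cannot simply be dropped. An exact convex polynomial reformulation of $x_1x_2$ on $\{0,1\}^2$ would vanish on a triangle, and hence identically.

We turn to mixed variables and to bounds in which $n$ does not appear. The construction reduces to one polynomial in two variables, and its accuracy comes from the fact that polynomials approximate better near a corner of a square. The next lemma is a bivariate form of the classical endpoint estimates of Timan [8, Chapter 8]. We prove it by the usual cosine substitution.

**Lemma 3.2.** *Let $N\ge1$ be an integer, let $N^{-2}\le\delta\le1$, and put $z=\delta+a+b$. Suppose that $S(a,b)$ is $C^8$ on $[0,2]^2$, with $|\partial^\beta S|\le C_0z^{-1-|\beta|}$ for $|\beta|\le8$. Then there is a polynomial $P$ of degree at most $2N+4$ such that*

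$$|\partial^\beta(P-S)|\le CN^{-4}z^{-3-|\beta|}\quad\text{on }[0,1]^2,\qquad|\beta|\le2,$$

*where $C$ depends only on $C_0$.*

*Proof.* Multiply $S$ by a fixed smooth function that is $1$ on $[0,1]^2$ and $0$ where $\max\{a,b\}\ge3/2$. Since $z\le5$, this changes only the constant in the hypothesis. Put $T=\partial_a^2\partial_b^2S$, so that $|\partial^\beta T|\le Cz^{-5-|\beta|}$ for $|\beta|\le4$.

Substitute $a=1-\cos\theta_1$ and $b=1-\cos\theta_2$, and call the resulting periodic function $\hat T(\theta)$. The function

$$\omega(\theta)=\sqrt z=\big(\delta+2\sin^2(\theta_1/2)+2\sin^2(\theta_2/2)\big)^{1/2}$$

is $1$-Lipschitz, and $1/N\le\omega\le\sqrt5$. For $1\le j\le4$, the $j$th derivative of $1-\cos\theta_i$ is bounded by $C\omega^{2-j}$. A fourth derivative of $\hat T$ is a sum of terms, each a product of some $\partial^\beta T$ with $|\beta|$ such derivatives whose orders add up to four. It is therefore bounded by $C\omega^{-14}$.

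Fix a real Schwartz function $\mathcal K$ on $\mathbb R^2$, even in each variable, whose Fourier transform is $1$ near the origin and is supported in $[-1,1]^2$. Define

$$\hat T_N(\theta)=\int\hat T(\theta+y/N)\,\mathcal K(y)\,dy.$$

This is a trigonometric polynomial that is even and of degree at most $N$ in each variable. So it comes from a polynomial $T_N(a,b)$ of degree at most $N$ in each variable.

The kernel has integral one, and its moments of positive order vanish. Also, if $\|\theta'-\theta\|\le\|y\|/N$, then $\omega(\theta)\le(1+\|y\|)\,\omega(\theta')$. Taylor's formula with a remainder of order four thus gives

$$|T_N-T|\le CN^{-4}\omega^{-14}\int\|y\|^4(1+\|y\|)^{14}|\mathcal K(y)|\,dy\le CN^{-4}z^{-7}\quad\text{on }[0,2]^2.$$

Now let

$$P(a,b)=\int_a^2\!\!\int_b^2(a'-a)(b'-b)\,T_N(a',b')\,db'\,da'.$$

The same formula with $T$ in place of $T_N$ represents $S$. For $|\beta|\le2$, the function $\partial^\beta(P-S)$ is therefore, up to sign, an iterated integral of $T_N-T$ with $4-|\beta|$ integrations. Each integration runs up to $2$ and turns a bound $z^{-j}$, with $j\ge4$, into a bound $z^{1-j}$. This proves the estimate. $\square$

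**Lemma 3.3.** *There is an absolute constant $C$ with the following property. For every integer $\ell\ge1$, there is a polynomial $\Phi(a,b)$ of degree at most $\ell$ such that, on $[0,1]^2$,*

$$\Phi(a,0)=a,\qquad\nabla^2\Phi\succeq0,\qquad\Phi_a\ge0,\qquad\Phi_a+\Phi_b\le0,\qquad\Phi\ge-C\ell^{-2}.\tag{6}$$

*Proof.* For bounded $\ell$ we may take $\Phi=a-b$, so assume that $\ell$ is large. We first build a nonpolynomial function that satisfies the inequalities with a margin. We then approximate it within that margin.

**Step 1. The model function.** Let $\varphi(t)=\max\{1-2t,0\}^{10}$. Fix a smooth positive function $h_0$ on $[0,1]$ such that $h(t)=t^2h_0(t)$ satisfies

$$h(t)=\frac1t+\frac1{3t-1}\qquad\text{for }\tfrac12\le t\le1.$$

For $0<\delta\le1$ and $a,b\ge0$, put $z=\delta+a+b$ and $t=b/z$. Define

$$F(a,b)=z\varphi(t)+\mu\delta^2z^{-1}h(t)-\delta,$$

where $\mu\in(0,1]$ is an absolute constant chosen below. Clearly $F\ge-\delta$.

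Write $\varphi(t)=1-20t+t^2\varphi_0(t)$, where $\varphi_0$ is $C^9$. Then

$$F=a-19b+b^2S,\qquad S=z^{-1}\varphi_0(t)+\mu\delta^2z^{-3}h_0(t).$$

By homogeneity in $(z,b)$, and since $\delta\le z$, the function $S$ satisfies the hypothesis of Lemma 3.2 with an absolute constant $C_0$.

**Step 2. The margin.** For a direction $(\dot a,\dot b)$, put

$$\xi=(\dot a+\dot b)/z,\qquad\eta=\dot b/z-t\xi,\qquad\nu^2=t^2\xi^2+\eta^2.$$

A step of size $\tau$ in this direction changes $z$ to $z(1+\tau\xi)$ and $t$ to $t+\tau\eta/(1+\tau\xi)$. Let $F''$ be the second derivative of $F$ in this direction, and put $\sigma=\mu\delta^2/z^2\le\mu$. Differentiation gives

$$\begin{aligned}F_a&=(\varphi-t\varphi')+\sigma(-h-th'),\\-(F_a+F_b)&=18\varphi+\sigma\big(2h-(1-2t)h'\big),\\F''/z&=\varphi''\eta^2+\sigma\big(2h\xi^2-4h'\xi\eta+h''\eta^2\big).\end{aligned}$$

The functions $\varphi-t\varphi'$, $\varphi$ and $\varphi''$ are positive on $[0,1/2)$ and zero on $[1/2,1]$. Since $1\ge\sigma/\mu$, the three right-hand sides are at least $\sigma A_1$, $\sigma A_2$ and $\sigma\,(t\xi,\eta)M(t\xi,\eta)^T$, respectively, where

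$$A_1=\frac{\varphi-t\varphi'}\mu-h-th',\qquad A_2=\frac{18\varphi}\mu+2h-(1-2t)h',\qquad M=\begin{pmatrix}2h_0&-2h'/t\\-2h'/t&h''+\varphi''/\mu\end{pmatrix}.$$

These are continuous on $[0,1]$, because $h'/t=2h_0+th_0'$. On $[1/2,1]$ we have

$$A_1=(3t-1)^{-2},\qquad A_2=t^{-2}+(3t-1)^{-2},$$

$$(t\xi,\eta)M(t\xi,\eta)^T=\frac{2(t\xi+\eta)^2}{t^3}+\frac{2((3t-1)\xi+3\eta)^2}{(3t-1)^3}.$$

The two linear forms in the last line are independent. So $A_1>0$, $A_2>0$ and $M\succ0$ on $[1/2,1]$. By continuity, this remains true on some interval $[t_0,1]$ with $t_0<1/2$, even without the terms containing $\varphi$.

On $[0,t_0]$, the functions $\varphi-t\varphi'$, $\varphi$, $\varphi''$ and $h_0$ have positive lower bounds. A sufficiently small $\mu$ therefore makes $A_1$, $A_2$ and $M$ positive on all of $[0,1]$. Fix such a $\mu$. There is then an absolute constant $c\in(0,1]$ such that

$$F_a\ge c\delta^2z^{-2},\qquad-(F_a+F_b)\ge c\delta^2z^{-2},\qquad F''\ge c\delta^2z^{-1}\nu^2.\tag{7}$$

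**Step 3. The approximation.** Put $N=\lfloor(\ell-6)/2\rfloor$ and $\delta=C_1N^{-2}$, where $C_1\ge1$ is an absolute constant chosen below. For large $\ell$ we have $\delta\le1$. Take $P$ from Lemma 3.2, put $E=P-S$, and define

$$\Phi=a-19b+b^2P=F+b^2E.$$

Then $\Phi$ has degree at most $\ell$, and $\Phi(a,0)=a$.

From $\dot b=z(t\xi+\eta)$ and $\dot a=z((1-t)\xi-\eta)$, we obtain

$$|\dot b|\le2z\nu,\qquad b(|\dot a|+|\dot b|)\le4z^2\nu.$$

Also $(b^2E)''=2\dot b^2E+4\dot b\,bE'+b^2E''$, where primes denote derivatives in the direction $(\dot a,\dot b)$. Lemma 3.2 therefore gives an absolute constant $C_2$, independent of $C_1$, such that on $[0,1]^2$

$$|b^2E|\le\frac{C_2}{N^4z},\qquad\|\nabla(b^2E)\|_1\le\frac{C_2}{N^4z^2},\qquad|(b^2E)''|\le\frac{C_2\nu^2}{N^4z}.$$

Choose $C_1$ with $cC_1^2\ge C_2$, so that $C_2N^{-4}\le c\delta^2$. The margins in (7) then absorb the errors in the derivatives. Moreover, $\Phi\ge-\delta-\delta^2/z\ge-2\delta$. This proves (6). $\square$

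The next theorem uses both kinds of Hessian bounds from [13]: the numbers $c_i$ of the necessary condition there, and the matrix $Q$ of the sufficient condition.

**Theorem 3.2.** *For $(MP)$, let $f$ be a polynomial of degree at most $k$, where $k\ge2$. Suppose that, on $\tilde D$,*

$$\frac{\partial^2f}{\partial x_i^2}\le c_i\quad(i\in J),\qquad\nabla^2f-Q\succeq0,\tag{8}$$

*where $Q=\operatorname{diag}(q_1,\dots,q_n)$ and $q_i=0$ for $i\in I$. Put*

$$R=\operatorname{osc}(f)+\frac18\sum_{i\in J}(c_i-q_i)(v_i-u_i)^2.$$

*Then, for every $d\ge k$,*

$$\operatorname{gap}_d(f)\le CR\,k^2/d^2,$$

*where $C$ is an absolute constant.*

*Proof.* Note that (8) implies $c_i\ge q_i$ for $i\in J$. If $R=0$, then $f$ is constant on $D$ and the claim is trivial. Otherwise put

$$U=f-f_*+\frac12\sum_{i\in J}c_iw_i,\qquad W=\frac12\sum_{i\in J}(c_i-q_i)w_i.$$

The function $W$ is concave and vanishes on $D$. On $\tilde D$ it lies between $0$ and $R-\operatorname{osc}(f)$.

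By (8), $U$ is concave in each variable $x_i$ with $i\in J$. Its minimum over $\tilde D$ is thus attained on $D$, and so $U\ge0$. The function $U-W$ has Hessian $\nabla^2f-Q$, so it is convex. It equals $f-f_*$ on $D$, and hence $U-W\le\operatorname{osc}(f)$ on $\tilde D=\operatorname{conv}D$. Consequently, $(U/R,W/R)$ maps $\tilde D$ into $[0,1]^2$.

Take $\Phi$ from Lemma 3.3 with $\ell=\lfloor d/k\rfloor\ge d/(2k)$, and define

$$p=f_*+R\,\Phi(U/R,\,W/R).$$

This polynomial has degree at most $d$. On $D$ it equals $f_*+U=f$. With $B$ denoting the Jacobian matrix of $(U,W)$,

$$\nabla^2p=\Phi_a\,\nabla^2(U-W)+(\Phi_a+\Phi_b)\,\nabla^2W+R^{-1}B^T(\nabla^2\Phi)B.$$

By (6), each of the three terms is positive semidefinite on $\tilde D$, and $p\ge f_*-CR\ell^{-2}$ there. $\square$

**Remark 3.2.** Numbers satisfying (8) exist whenever $I=\emptyset$. By compactness and a Schur complement, they also exist whenever the Hessian of $f$ in the continuous variables is positive definite on $\tilde D$. Some assumption of this kind is needed: a convex reformulation can exist only if $f$ is convex in the continuous variables for each feasible choice of the bivalent ones.

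**Example 3.1.** The function of Theorem 2.2 satisfies (8) with $c_2=c_3=0$ and $Q=\operatorname{diag}(0,-3,-3)$, which gives $R=15/4$. For this quadratic problem in three variables,

$$d^{-2}\le\operatorname{gap}_d(f)\le15C\,d^{-2}\qquad\forall d\ge2.$$

So the order in $d$ of Theorem 3.2 is optimal.

**Corollary 3.2** (Bivalent Quadratic Minimization). *There is an absolute constant $C$ such that every bivalent quadratic problem, in any number of variables, satisfies $\operatorname{gap}_d(f)\le C\operatorname{osc}(f)/d^2$ for all $d\ge2$.*

*Proof.* We may assume that $D=\{-1,1\}^n$ and $f=\frac12x^TAx+a^Tx$, where $A$ is symmetric with zero diagonal. Then $f$ is multilinear, so its range over $\tilde D$ has length $\operatorname{osc}(f)$. For $x,y\in D$, the points $\xi=(x+y)/2$ and $\eta=(x-y)/2$ lie in $\tilde D$, and

$$x^TAy=f(\xi)+f(-\xi)-f(\eta)-f(-\eta)\le2\operatorname{osc}(f).$$

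Grothendieck's inequality, whose constant is less than $2$ (see [2]), gives $|\langle A,X\rangle|\le2\max_{x,y\in D}x^TAy$ for every $X\succeq0$ with unit diagonal. By semidefinite duality, there is a vector $\lambda$ with $A+\operatorname{diag}(\lambda)\succeq0$ and

$$\sum_i\lambda_i=\max_X\langle-A,X\rangle\le4\operatorname{osc}(f).$$

Theorem 3.2 applies with $c_i=0$ and $q_i=-\lambda_i$, and then $R\le3\operatorname{osc}(f)$. $\square$

Our last corollary shows that sums of squares of small degree cannot match these reformulations. Related gaps between convexity and sums of squares, for forms on the sphere, are due to Blekherman [5] and Saunderson [19].

We use the following result of Grigoriev [11] and Schoenebeck [20]. There is $c>0$ such that, for all large $n$, some system of equations $x_ix_jx_l=\pm1$, each in three distinct variables, has two properties. Let $f$ be the multilinear cubic that gives the fraction of violated equations on $\{-1,1\}^n$. First, $f_*\ge1/3$. Second, there is a linear functional $\mathcal L$ on the polynomials of degree at most $cn$ that is nonnegative on squares, vanishes on multiples of each $1-x_i^2$, and satisfies $\mathcal L(1)=1$ and $\mathcal L(f)=0$.

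**Corollary 3.3** (Comparison with Sums of Squares). *There are absolute constants $d_0$ and $c>0$ such that, for all large $n$, some polynomial $p$ of degree at most $d_0$ has the following properties. It is convex on $[-1,1]^n$ and satisfies $1/4\le p\le1$ there. Yet for no $\lambda>0$ is there a representation*

$$p-\lambda=\sum_{T\subseteq\{1,\dots,n\}}\sigma_T\prod_{i\in T}(1-x_i^2)$$

*in which the $\sigma_T$ are sums of squares and every term has degree at most $cn$.*

*Proof.* Take $f$ and $\mathcal L$ as above. Suppose that there are $m$ equations, of which $m_i$ contain $x_i$. Each equation contributes a term $(1\mp x_ix_jx_l)/(2m)$ to $f$. By diagonal dominance, (8) holds with $c_i=0$ and $q_i=-m_i/m$. Since $\sum_im_i=3m$, we get $R\le5/2$.

Theorem 3.2 gives a convex reformulation $p$ of bounded degree with gap at most $1/12$. Thus $1/4\le p\le1$ on the box. Since $p-f$ vanishes on $D$, it is a sum of multiples of the polynomials $1-x_i^2$, each of bounded degree. So $\mathcal L(p)=0$ for large $n$. Applying $\mathcal L$ to the displayed representation would give $-\lambda=\mathcal L(\sigma_\emptyset)\ge0$, a contradiction. $\square$

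Finally, Corollaries 2.1 and 3.2 place the worst-case relative gap of bivalent quadratic problems, taken over all dimensions, between constant multiples of $d^{-4}$ and $d^{-2}$. We have not determined its exact order.
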